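# Minimax Mini-batch Sampling with Prescribed Marginals for Adaptive Dual Free SDCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mini-batch adaptive dual free SDCA method (adfSDCA) of He, Tappenden and Takáč assigns a probability $q_i$ to every example and then draws exactly $b$ examples with these marginals. Many joint distributions have the same marginals, and we ask which is best. For every $q$ we determine the smallest possible worst-case variance and identify a sampling that attains it.

Unless $q$ is nearly integral, the optimal covariance is a diagonal matrix minus a rank one matrix. Hájek introduced this form as an approximation in survey sampling. We prove that, apart from trivial batch sizes, it is realized exactly if and only if $\sum_i\min\{q_i,1-q_i\}\ge1$. We give a polynomial procedure that computes such a sampling to any accuracy, and an exact $O(nb)$ sampler for marginals at most $1/8$. We then derive a complexity bound for adfSDCA in which non-uniform batches enjoy the same without-replacement factor as uniform ones.

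**Keywords:** SDCA, Mini-batch, Non-uniform Sampling, Minimax Variance, Inclusion Probabilities

## 1 Introduction

We consider the regularized empirical risk minimization problem

$$\min_{w\in\mathbb R^d}P(w):=\frac1n\sum_{i=1}^n\phi_i(x_i^Tw)+\frac\lambda2\|w\|^2. \tag{P}$$

Dual free SDCA (Shalev-Shwartz, 2015) maintains $\alpha\in\mathbb R^n$ and $w=\frac1{\lambda n}\sum_i\alpha_ix_i$, and drives the residues $\kappa_i=\alpha_i+\phi_i'(x_i^Tw)$ to zero. The adaptive mini-batch version of He et al. (2018) draws a set $\hat S$ of exactly $b$ indices, with $\Pr(i\in\hat S)=q_i$, and updates

$$\alpha\leftarrow\alpha-\theta\sum_{i\in\hat S}\frac{\kappa_i}{q_i}e_i,\qquad w\leftarrow w-\frac{\theta}{\lambda n}\sum_{i\in\hat S}\frac{\kappa_i}{q_i}x_i. \tag{1}$$

The marginals are chosen so that all summands have the same length in the norm used for the analysis. He et al. construct one sampling with these marginals (their Algorithm 3) and point out that it need not be the only one. This leaves a question: *given the marginals and the batch size, which sampling gives the smallest variance for vectors of equal length and arbitrary directions?*

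If the batch size may be random, independent sampling is optimal (Horváth and Richtárik, 2019; see Aronow and Lopatto, 2026, for scalar outcomes). Its variance for unit vectors is $V=\sum_iq_i(1-q_i)$. A fixed batch size forces correlations. The bucket sampling of Csiba and Richtárik (2018) has fixed size but restricts the marginals. Sampford, conditional Poisson and pivotal sampling allow arbitrary marginals. They have variance at most $2V$ by negative correlation, and at most $b$ because they improve on sampling with replacement (Gabler, 1981; Qualité, 2008; Chauvet and Ruiz-Gazen, 2016). Cesari and Colomboni (2026) give sharp covariance bounds for conditional Poisson sampling. Minimax questions for other parameter sets are treated by Gabler (1990).

The closest work is that of Hájek (1964, 1981). He showed that, as $V\to\infty$, the covariances of conditional Poisson sampling approach a product form $-a_ia_j$. He also proposed determining $a$ from the fixed-size constraint, which is equivalent to (3) below. The resulting variance formula is a standard approximation (Deville and Tillé, 2005; Matei and Tillé, 2005). General feasibility conditions and numerical methods for prescribed pair probabilities are available (Gabler and Schweigkoffer, 1990; Bondesson, 2012). To our knowledge, it has not been determined when Hájek's formula is the exact variance of a sampling of fixed size.

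**Notation and Assumptions.** Fix integers $1\le b\le n-1$ and let $\mathcal Q=\{q\in[0,1]^n:\sum_iq_i=b\}$. For $q\in\mathcal Q$, let $\mathcal S(q)$ be the set of random $b$-element subsets of $[n]$ with marginals $q$. We write $\operatorname{Cov}(\hat S)$ for the covariance matrix of the indicator vector $\mathbf 1_{\hat S}$. For vectors $z_1,\dots,z_n$ in a Euclidean space of any dimension, put

$$\operatorname{Var}(\hat S,z)=\mathbf E\Big\|\sum_{i\in\hat S}z_i-\sum_iq_iz_i\Big\|^2=\sum_{i,j}\operatorname{Cov}(\hat S)_{ij}\langle z_i,z_j\rangle .$$

Our problem is

$$\min_{\hat S\in\mathcal S(q)}\ \max_{\|z_i\|\le1}\operatorname{Var}(\hat S,z). \tag{2}$$

We use the abbreviations

$$h(t)=t(1-t),\qquad r_i=\min\{q_i,1-q_i\},\qquad R(q)=\sum_ir_i .$$

The set $\mathcal K=\{q\in\mathcal Q:R(q)\ge1\}$ is compact and convex. Operation counts refer to exact real arithmetic, with scalar root finding and symmetric eigenvector computation available as subroutines.

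### 1.1 Contributions

**Exact product-form samplings.** We show that Hájek's covariance is realized whenever $R(q)\ge1$, and that this threshold is sharp. The condition holds, for instance, when all $q_i\le1/2$.

**The minimax variance.** We solve (2) for every $q$. If $R=R(q)\le1$, the value is $W=R(2-R)$. Otherwise it is the root $W>1$ of

$$\sum_{i=1}^n\sqrt{1-4q_i(1-q_i)/W}=n-2 .$$

In both cases $W\le V+\frac12$, so fixing the batch size costs at most an additive $\frac12$. The sampling of He et al. can exceed the optimum by a factor of order $b$.

**Sampling procedures.** For arbitrary marginals we reach accuracy $\epsilon$ with effort polynomial in $n$ and $\log(1/\epsilon)$. For marginals at most $1/8$ we give an exact sampler with expected cost $O(nb)$.

**Complexity of mini-batch adfSDCA.** We obtain a bound that combines the average squared data norm with the factor $\frac{n-b}{b(n-1)}$ familiar from uniform batches.

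### 1.2 Outline

Section 2 contains the existence theorem, and Section 3 solves (2). Section 4 explains how to generate the sampling. Section 5 applies it to adfSDCA, and Section 6 gives examples. Proofs are in the appendix.

## 2 Product-Form Samplings

We first introduce the parameters of the optimal covariance.

**Lemma 1.** *For $q\in\mathcal K$ there are unique $W\ge1$ and $p\in[0,\frac12]^n$ such that*

$$Wp_i(1-p_i)=q_i(1-q_i)\quad(i\in[n]),\qquad \sum_ip_i=1. \tag{3}$$

*If $R(q)=1$, then $W=1$ and $p=r$. If $R(q)>1$, then $W>1$ and all $p_i<\frac12$. Moreover,*

$$Wp_i\le r_i,\qquad W\le\min\Big\{V+\frac12,\ \frac{b(n-b)}{n-1}\Big\}. \tag{4}$$

**Definition 1.** A sampling has *product form* if $\operatorname{Cov}(\hat S)_{ij}=-a_ia_j$ for all $i\ne j$ and some $a\in\mathbb R^n$. For $q\in\mathcal K$, a *Hájek sampling* is a member of $\mathcal S(q)$ with covariance

$$\Sigma(q):=W\big(\operatorname{diag}(p)-pp^T\big).$$

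A Hájek sampling has product form, and it satisfies

$$\operatorname{Var}(\hat S,z)=W\sum_ip_i\|z_i\|^2-W\Big\|\sum_ip_iz_i\Big\|^2. \tag{5}$$

For uniform marginals, $p_i=1/n$ and $W=b(n-b)/(n-1)$, and (5) is the usual formula for a uniformly random batch. Our main result extends that formula to non-uniform marginals.

**Theorem 1.**

*(a) A Hájek sampling exists for every $q\in\mathcal Q$ with $R(q)\ge1$.*

*(b) If $q\in\mathcal Q\cap(0,1)^n$, $2\le b\le n-2$ and $R(q)<1$, then no member of $\mathcal S(q)$ has product form.*

Coordinates with $q_i\in\{0,1\}$ can be deleted. For $b=1$ and $b=n-1$ the sampling is unique and has product form, with $a=q$ and $a=\mathbf 1-q$ respectively. Hence Theorem 1 covers all cases.

### 2.1 Nearly integral marginals

Call $A=\{i:q_i\le\frac12\}$ and $B=\{i:q_i>\frac12\}$ the two *sides* of $q$. The difference

$$\sum_{i\in A}r_i-\sum_{i\in B}r_i=b-|B|$$

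is an integer. When $R(q)\le1$, this leaves two possibilities. In each we define an *elementary sampling* in $\mathcal S(q)$.

1. Both sums equal $m=R(q)/2$. With probability $1-m$, return $B$. Otherwise draw $i\in A$ and $j\in B$ independently, with probabilities $r_i/m$ and $r_j/m$, and return $(B\cup\{i\})\setminus\{j\}$.
2. One sum is $1$ and the other is $0$. Draw $i$ with probability $r_i$ and return the symmetric difference of $B$ and $\{i\}$.

**Lemma 2.** *If $R(q)=1$, the elementary sampling is a Hájek sampling.*

### 2.2 A rounding algorithm

The general case rests on the following inequality. It holds for points at any distance from each other.

**Lemma 3.** *Let $R(q)>1$ and $F=\{i:0<q_i<1\}$. On the space $\mathcal T$ of vectors supported on $F$ with zero sum, define*

$$\|u\|_q^2=\sum_{i\in F}\frac{1-2p_i}{p_i(1-p_i)}\,u_i^2 .$$

*Let $q'\in\mathcal K$ agree with $q$ outside $F$, and let $(W',p')$ be its parameters. Then $p'-p\in\mathcal T$ and*

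$$W'\|p'-p\|_q^2\le\|q'-q\|_q^2 .$$

Put $\Phi(q)=qq^T+\Sigma(q)$, a matrix with diagonal $q$. Theorem 1(a) says that $\Phi(q)$ is a convex combination of the matrices $\mathbf 1_S\mathbf 1_S^T$ with $|S|=b$. Algorithm 1 shows that no hyperplane separates it from them. As in pipage rounding (Ageev and Sviridenko, 2004), the point moves along lines to the boundary without increasing an objective. Here the lines come from an eigenvalue problem.

> **Algorithm 1: Rounding**
>
> **Input:** $q\in\mathcal K$ and a symmetric matrix $C$.
>
> **While** $R(q)>1$:
>
> 1. Compute $p$ from (3).
> 2. Find $d$ such that $\tilde C=C-\operatorname{diag}(d)$ satisfies $(e_i-p)^T\tilde C(e_i-p)=0$ for all $i$.
> 3. Let $u$ minimize $u^T\tilde Cu$ over $u\in\mathcal T$ with $\|u\|_q=1$. Choose its sign so that $(d+2\tilde Cq)^Tu\le0$.
> 4. Replace $q$ by $q+tu$, where $t$ is the largest number with $q+tu\in\mathcal K$.
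>
> **Return** the set $S$ minimizing $\mathbf 1_S^TC\mathbf 1_S$ over the support of the elementary sampling for $q$.

**Lemma 4.** *On input $(q,C)$, Algorithm 1 stops within $n$ iterations and returns a $b$-element set with $\mathbf 1_S^TC\mathbf 1_S\le\langle C,\Phi(q)\rangle$.*

## 3 Minimax Analysis

In both cases below, a single family of vectors is hard for every sampling. The lower bounds therefore also apply to samplings that know the directions $z_i$.

### 3.1 Case I: $R(q)>1$

Here we can also allow unequal lengths.

**Theorem 2.** *Let $R(q)>1$. Let $\ell\in\mathbb R_+^n$ satisfy*

$$\min_i\ell_i\ \ge\ \nu:=\frac{\sum_j\ell_jp_j^2/(1-2p_j)}{1+\sum_jp_j^2/(1-2p_j)}, \tag{6}$$

*as is always the case for $\ell=\mathbf 1$.*

*(a) A Hájek sampling has $\operatorname{Var}(\hat S,z)\le W\sum_ip_i\ell_i$ whenever $\|z_i\|^2\le\ell_i$ for all $i$.*

*(b) There are $z_i\in\mathbb R^n$ with $\|z_i\|^2=\ell_i$ such that $\operatorname{Var}(\hat S,z)=W\sum_ip_i\ell_i$ for every $\hat S\in\mathcal S(q)$.*

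*(c) The value of (2) is $W$, and its minimizers are exactly the Hájek samplings.*

If all $p_i$ are of order $1/n$, condition (6) allows the $\ell_i$ to differ by a factor of order $n$. The same sampling therefore stays minimax when the marginals are only roughly proportional to the lengths of the updates.

### 3.2 Case II: $R(q)\le1$

**Theorem 3.** *Let $R=R(q)\le1$ and put $W=R(2-R)$. The elementary sampling has variance at most $W$ whenever all $\|z_i\|\le1$. There are unit vectors for which every member of $\mathcal S(q)$ has variance at least $W$. The upper bound on $W$ in (4) remains valid.*

From now on, $W(q)$ denotes the value of (2) for any $q\in\mathcal Q$.

## 4 Generating the Sampling

### 4.1 Arbitrary marginals

A rounding algorithm can be turned into a convex decomposition by the ellipsoid method (Grötschel et al., 1988; Carr and Vempala, 2002).

**Theorem 4.** *Let $q\in\mathcal K$ and $0<\epsilon<1$. With $O(n^4\log(n/\epsilon))$ ellipsoid steps, each calling Algorithm 1 once, and one convex quadratic program, one obtains an explicit distribution on $b$-element sets such that*

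$$\big\|\mathbf E[\mathbf 1_{\hat S}\mathbf 1_{\hat S}^T]-\Phi(q)\big\|_F\le\epsilon .$$

This is polynomial, but too expensive to repeat in every iteration of adfSDCA.

### 4.2 An exact sampler for small marginals

Assume $b\ge2$ and $0<q_i\le\frac18$ for all $i$. Then $R(q)=b$. We compute $W$ and $p$ once. The sampler maintains a set $S$ and an integer counter $c\in[0,4b]$. With $\omega_i(c)=p_i/(1-cp_i)$, define

$$\frac1{\sigma_k}=\sum_{i\notin S}\omega_i(c-k),\qquad \frac1{\tau_k}=\sum_{i\in S}\omega_i(c-k),\qquad \frac1{\zeta_k}=\sum_{i=1}^n\omega_i(c-k).$$

There are three kinds of move, each of which ends by replacing $c$ with $c-k$.

- $\mathrm{idle}(k)$ leaves $S$ unchanged.
- $\mathrm{add}(k)$ inserts one $i\notin S$, drawn with probability $\sigma_k\omega_i(c-k)$.
- $\mathrm{swap}(k)$ draws $i$ in the same way, independently draws $j\in S$ with probability $\tau_k\omega_j(c-k)$, and replaces $j$ by $i$.

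> **Algorithm 2: Exact Hájek sampling**
>
> 1. Set $c=4b$ and $\mu_i=(q_i-Wp_i)/(1-4bp_i)$. Split $[n]$ greedily into groups on which $\mu$ sums to at most $1$.
> 2. Independently in each group, with $m$ its sum, select the pair $\{i,j\}$ with probability $\mu_i\mu_j$, the singleton $\{i\}$ with probability $\mu_i(1-m+\mu_i)$, and otherwise nothing. Let $S$ be the union of the selections.
> 3. **While** $|S|<b$, perform $\mathrm{add}(1)$, $\mathrm{add}(3)$ or $\mathrm{add}(0)$, with probabilities proportional to
> $$\beta_1=9-6\sigma_3,\qquad \beta_3=2\sigma_1-1,\qquad \beta_0=\frac{\beta_1(1-\sigma_1)+\beta_3(3-\sigma_3)}{\sigma_0}.$$
> 4. **While** $c>0$, let $k=2$ if $c$ is even and $k=3$ otherwise, and put $y=\frac{k(k+2\zeta_0)}{2(k+\zeta_0-\zeta_k)}$. Perform $\mathrm{swap}(k)$, $\mathrm{idle}(k)$ or $\mathrm{swap}(0)$, with probabilities proportional to
> $$\frac y{\sigma_k+\tau_k},\qquad 1-\frac y{\sigma_k+\tau_k},\qquad \frac{k-y}{\sigma_0+\tau_0}.$$
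> 5. **Return** $S$.

**Theorem 5.** *Under the assumptions above, Algorithm 2 is well defined, its output is a Hájek sampling, and its expected cost is $O(nb)$.*

We do not know an equally fast exact sampler for all of $\mathcal K$.

## 5 Mini-batch adfSDCA

Let every $\phi_i$ be $\tilde L$-smooth. Let $X$ have rows $x_i^T$ and spectral norm $\|X\|$, and put $Q=\frac1n\sum_i\|x_i\|^2$. We take

- $\gamma=\lambda\tilde L$ if every loss is convex;
- $\gamma=\tilde L^2\|X\|^2/n$ if only the average loss is convex in $w$.

Let $w^*$ solve (P) and put $\alpha_i^*=-\phi_i'(x_i^Tw^*)$. Following Shalev-Shwartz (2015) and He et al. (2018), we use the potential

$$D=\tfrac1n\|\alpha-\alpha^*\|^2+\gamma\|w-w^*\|^2 .$$

In the corresponding norm, example $i$ contributes the vector

$$g_i=\kappa_i\Big(\frac{e_i}{\sqrt n},\ \frac{\sqrt\gamma\,x_i}{\lambda n}\Big)\in\mathbb R^{n+d}.$$

An iteration proceeds as follows. If $\kappa=0$, the iterate is optimal and we stop. If more than $b$ residues are nonzero, set $q_i=\min\{1,\|g_i\|/\rho\}$, with $\rho>0$ chosen so that $\sum_iq_i=b$. These are the serial probabilities of He et al., scaled and capped as in Horváth and Richtárik (2019). Otherwise let $q$ be the indicator of a $b$-element set containing the support of $\kappa$, and put $\rho=0$. Draw $\hat S$ from a minimizer of (2), and apply (1) with

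$$\theta=\frac{\|\kappa\|^2/n}{\|\sum_ig_i\|^2+\rho^2W(q)}. \tag{7}$$

**Theorem 6.** *Every iteration satisfies $\mathbf E[D^{(t+1)}\mid\alpha^{(t)}]\le(1-\theta^*)D^{(t)}$, where*

$$\frac1{\theta^*}=1+\frac{\gamma\|X\|^2}{\lambda^2n}+\frac{n-b}{b(n-1)}\Big(n+\frac{\gamma Q}{\lambda^2}\Big).$$

*Consequently $\mathbf E[P(w^{(T)})-P(w^*)]\le\epsilon$ whenever*

$$T\ge\frac1{\theta^*}\log\frac{(\lambda+\tilde L\|X\|^2/n)D^{(0)}}{2\gamma\epsilon}.$$

For convex losses and dense data with $b\le d$, the leading factor in the bound of He et al. is $n/b+\tilde LQ/\lambda$. Theorem 6 divides the second term by $b$ as well, at the price of a spectral term, with $\|X\|^2/n\le Q$. Such a term is familiar from uniform batches (Takáč et al., 2013).

The three classical samplings of Section 1 give the same bound with $1/b$ in place of $\frac{n-b}{b(n-1)}$. What the minimax sampling adds is the exact variance constant in (7).

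## 6 Examples

**Four coordinates.** He et al. illustrate their sampling with $q=(0.8,0.6,0.4,0.2)$ and $b=2$. Here $R=1.2$, and (3) gives

$$W=\tfrac8{75}(5+2\sqrt7)\approx1.098,\qquad p_1=p_4=\tfrac{3-\sqrt7}2,\qquad p_2=p_3=\tfrac{\sqrt7-2}2 .$$

| Batch | 12 | 13 | 14 | 23 | 24 | 34 |
|---|---|---|---|---|---|---|
| He et al. | .4667 | .2667 | .0667 | .0667 | .0667 | .0667 |
| Minimax | .4172 | .2572 | .1256 | .1256 | .0572 | .0172 |

For $z=(1,1,-1,-1)$, the first row has variance $112/75\approx1.493$. By Theorem 2(c), the second row is the only minimizer. The design of Sampford (1967) gives $\{1,4\}$ probability $12/101$, and conditional Poisson sampling requires $\Pr(12)\Pr(34)=\Pr(14)\Pr(23)$. Hence neither is minimax, although Hájek's theorem makes the latter asymptotically so as $V\to\infty$.

**A gap of order $b$.** Let $n=3b$, with $b$ marginals equal to $\frac12$ and the rest equal to $\frac14$. The sampling of He et al. returns the first $b$ indices with probability $\frac14$, and a uniform batch otherwise. Take $z_i=1$ on the first $b$ indices and $z_i=-1$ elsewhere. Then $\sum_iq_iz_i=0$, and the variance is at least

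$$\tfrac14b^2+\tfrac34(b/3)^2=b^2/3 .$$

The batch average thus has variance at least $\frac13$ for every $b$. A Hájek sampling with the same marginals has worst-case variance $W\le\frac58b+\frac12$, so its batch average has variance $O(1/b)$.

## References

Ageev, A. A. and Sviridenko, M. I. (2004). Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8, 307–328.

Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

Bondesson, L. (2012). On sampling with prescribed second-order inclusion probabilities. *Scand. J. Stat.* 39, 813–829.

Carr, R. and Vempala, S. (2002). Randomized metarounding. *Random Structures & Algorithms* 20, 343–352.

Cesari, T. and Colomboni, R. (2026). Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990.

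Chauvet, G. and Ruiz-Gazen, A. (2016). A comparison of pivotal sampling and unequal probability sampling with replacement. arXiv:1609.02688.

Csiba, D. and Richtárik, P. (2018). Importance sampling for minibatches. *J. Mach. Learn. Res.* 19(27).

Deville, J.-C. and Tillé, Y. (2005). Variance approximation under balanced sampling. *J. Stat. Plan. Inference* 128, 569–591.

Gabler, S. (1981). A comparison of Sampford's sampling procedure versus unequal probability sampling with replacement. *Biometrika* 68, 725–727.

Gabler, S. (1990). *Minimax Solutions in Sampling from Finite Populations*. Springer.

Gabler, S. and Schweigkoffer, R. (1990). The existence of sampling designs with preassigned inclusion probabilities. *Metrika* 37, 87–96.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hájek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Stat.* 35, 1491–1523.

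Hájek, J. (1981). *Sampling from a Finite Population*. Marcel Dekker.

He, X., Tappenden, R. and Takáč, M. (2018). Dual free adaptive minibatch SDCA for empirical risk minimization. arXiv:1801.08436.

Horváth, S. and Richtárik, P. (2019). Nonconvex variance reduced optimization with arbitrary sampling. *ICML*. arXiv:1809.04146.

Matei, A. and Tillé, Y. (2005). Evaluation of variance approximations and estimators in maximum entropy sampling with unequal probability and fixed sample size. *J. Off. Stat.* 21, 543–570.

Qualité, L. (2008). A comparison of conditional Poisson sampling versus unequal probability sampling with replacement. *J. Stat. Plan. Inference* 138, 1428–1432.

Sampford, M. R. (1967). On sampling without replacement with unequal probabilities of selection. *Biometrika* 54, 499–513.

Shalev-Shwartz, S. (2015). SDCA without duality. arXiv:1502.06177.

Takáč, M., Bijral, A., Richtárik, P. and Srebro, N. (2013). Mini-batch primal and dual methods for SVMs. *ICML*.

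## A Appendix

### A.1 Preliminaries and Technical Results

**Lemma 5.** *Let $p$ be a probability vector with all $p_i<\frac12$. Put $\Pi=I-p\mathbf 1^T$ and $\mathcal L=\{\Pi\operatorname{diag}(d)\Pi^T:d\in\mathbb R^n\}$.*

*(a) The equations in step 2 of Algorithm 1 have a unique solution.*

*(b) A matrix in $\mathcal L$ is determined by its diagonal.*

*(c) For every $q'\in\mathcal K$, with parameters $(W',p')$,*

$$\Sigma(q')=\sum_iW'p_i'(e_i-p)(e_i-p)^T-W'(p'-p)(p'-p)^T. \tag{8}$$

*Proof.* Let $G_{ij}=(\delta_{ij}-p_j)^2$. Then

$$(e_i-p)^T\operatorname{diag}(d)(e_i-p)=(Gd)_i=(1-2p_i)d_i+\sum_jp_j^2d_j. \tag{9}$$

Suppose $Gd=0$, and let $s=\sum_jp_j^2d_j$. Then $d_i=-s/(1-2p_i)$, so $s\big(1+\sum_jp_j^2/(1-2p_j)\big)=0$. Hence $d=0$ and $G$ is invertible, which proves (a).

The diagonal of $\Pi\operatorname{diag}(d)\Pi^T=\sum_id_i(e_i-p)(e_i-p)^T$ is $G^Td$. This proves (b).

Finally, $\Sigma(q')\mathbf 1=0$ gives $\Sigma(q')=\Pi\Sigma(q')\Pi^T$. Since $\Pi e_i=e_i-p$ and $\Pi p'=p'-p$, this is (8). ∎

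### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For $W\ge1$, the solution in $[0,\frac12]$ of $Wh(p_i)=h(q_i)$ is

$$p_i=\frac12-\frac12\sqrt{\frac{W-1+(1-2q_i)^2}{W}}. \tag{10}$$

It equals $r_i$ at $W=1$. The sum $\sum_ip_i$ is continuous in $W$ and decreases strictly from $R(q)$ to $0$. This gives existence, uniqueness and the statements about $R=1$ and $R>1$.

Since $p_i\le r_i$, we have $Wp_i=h(r_i)/(1-p_i)\le r_i$. Summing (3) then gives

$$W-V=W\sum_ip_i^2\le\max_iWp_i\le\tfrac12 .$$

The square root in (10) is convex in $q_i$, so Jensen's inequality yields

$$(n-2)\sqrt W\ge n\sqrt{W-1+(1-2b/n)^2}.$$

Squaring gives $(n-1)W\le b(n-b)$. ∎

*Proof of Lemma 2.* Let $Y_i$ indicate that $\hat S$ and $B$ disagree at $i$, so that $\mathbf EY_i=r_i$. If $i\ne j$ are on the same side, then $Y_iY_j=0$, and so $\operatorname{Cov}(\hat S)_{ij}=-r_ir_j$.

If they are on opposite sides, then $\mathbf EY_iY_j=2r_ir_j$. Indeed, $m=\frac12$ in the first construction, and both expressions vanish in the second. Hence $\operatorname{Cov}(\hat S)_{ij}=-\operatorname{Cov}(Y_i,Y_j)=-r_ir_j$. The diagonal entries are $h(r_i)$, as required. ∎

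### A.3 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Both $p$ and $p'$ are probability vectors supported on $F$, so $p'-p\in\mathcal T$. Fix $i\in F$ and put

$$t=1-2q_i,\qquad s=1-2p_i\in(0,1),$$

with $t'$ and $s'\in[0,1]$ defined likewise. By (3), $t^2=Ws^2-(W-1)$ and $t'^2=W's'^2-(W'-1)$. We claim that

$$(t-t')^2\ge W'(s-s')^2+(W'-W)\frac{1-s^2}{s}(s-s'). \tag{11}$$

If $s'=0$, then $W'=1$ and $t'=0$, and both sides equal $t^2$. If $s'>0$, the inequality $2tt'\le t^2s'/s+t'^2s/s'$ gives

$$\begin{aligned}(t-t')^2&\ge(s-s')\Big(\frac{t^2}s-\frac{t'^2}{s'}\Big)\\&=W'(s-s')^2+(W'-W)\frac{1-s^2}s(s-s')+(W'-1)\frac{(s-s')^2}{ss'}.\end{aligned}$$

The last term is nonnegative, so (11) holds.

Multiply (11) by $s/(1-s^2)=(1-2p_i)/(4h(p_i))$ and sum over $F$. This gives

$$\|q'-q\|_q^2\ge W'\|p'-p\|_q^2+2(W'-W)\sum_{i\in F}(p_i'-p_i),$$

and the last sum is zero. ∎

*Proof of Lemma 4.* Put $f(q')=\langle C,\Phi(q')\rangle$ for $q'\in\mathcal K$. Consider an iteration that moves from $q$ to $q'=q+tu$, and let $v=\sqrt{W'}(p'-p)$. The diagonal of $\Phi(q')$ is $q'$. By (8) and the choice of $\tilde C$,

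$$f(q')=d^Tq'+q'^T\tilde Cq'-v^T\tilde Cv .$$

The same identity holds at $q$ with $v=0$. Writing $\mu=u^T\tilde Cu$, we obtain

$$f(q')-f(q)=t(d+2\tilde Cq)^Tu+\mu t^2-v^T\tilde Cv. \tag{12}$$

For $i\in F$, the vector $e_i-p$ is a nonzero element of $\mathcal T$ on which the form $\tilde C$ vanishes. Hence $\mu\le0$. By Lemma 3, $v\in\mathcal T$ and $\|v\|_q^2\le t^2$. The minimality of $\mu$ now gives

$$v^T\tilde Cv\ge\mu\|v\|_q^2\ge\mu t^2 .$$

The linear term in (12) is nonpositive, so $f(q')\le f(q)$.

By the maximality of $t$, either $R(q')=1$ or a further coordinate has become integral. Integral coordinates never move, so the loop ends within $n$ iterations at a point with $R=1$. By Lemma 2, the value of $f$ there is the mean of $\mathbf 1_S^TC\mathbf 1_S$ under the elementary sampling. The returned set has at most this value. ∎

### A.4 Proof of Theorem 1

(a) Suppose $\Phi(q)$ lies outside the convex hull of $\{\mathbf 1_S\mathbf 1_S^T:|S|=b\}$. Then some symmetric $C$ satisfies $\langle C,\Phi(q)\rangle<\mathbf 1_S^TC\mathbf 1_S$ for all such $S$, contradicting Lemma 4. Therefore some distribution on $b$-element sets has $\mathbf E[\mathbf 1_{\hat S}\mathbf 1_{\hat S}^T]=\Phi(q)$. Its marginals are $q$ and its covariance is $\Sigma(q)$.

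(b) Since $R(q)<1$, we have $|B|=b$. Each side therefore has at least two elements, and $r$ sums to $m<\frac12$ on each side.

Suppose a product-form sampling exists. The rows of its covariance sum to zero, so $a_i(s-a_i)=h(r_i)>0$, where $s=\sum_ia_i$. All $a_i$ thus have the sign of $s$, which we may take to be positive. With $\pi_i=a_i/s$ we have $s^2h(\pi_i)=h(r_i)$. Define $Y_i$ as in the proof of Lemma 2. For distinct $i,j$ on the same side,

$$0\le\mathbf EY_iY_j=r_ir_j-a_ia_j. \tag{13}$$

If $s<1$, then $\pi_i>r_i$ for every $i$. Hence $a_i^2=h(r_i)\pi_i/(1-\pi_i)>r_i^2$, contradicting (13).

If $s\ge1$, then $\pi_i\le r_i$ whenever $\pi_i\le\frac12$. Since $\sum_i\pi_i=1>R(q)$, some $\pi_i$ exceeds $\frac12$. Take another index $j$ on its side. As $r_i+r_j<\frac12$,

$$a_ia_j=\frac{h(r_j)\pi_i}{1-\pi_j}>\frac{r_j(1-r_j)}2>r_ir_j,$$

which again contradicts (13). ∎

### A.5 Proofs of Theorems 2 and 3

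*Proof of Theorem 2.* Part (a) follows from (5).

For (b), put $d_i=(\ell_i-\nu)/(1-2p_i)\ge0$. The definition of $\nu$ gives $\sum_jp_j^2d_j=\nu$. Let

$$z_i=\operatorname{diag}(d)^{1/2}(e_i-p).$$

Then $\sum_ip_iz_i=0$, and $\|z_i\|^2=\ell_i$ by (9). For every $\hat S\in\mathcal S(q)$, the vector $\mathbf 1_{\hat S}-q$ has zero sum, so

$$\sum_{i\in\hat S}z_i-\sum_iq_iz_i=\operatorname{diag}(d)^{1/2}(\mathbf 1_{\hat S}-q).$$

Thus $\operatorname{Var}(\hat S,z)=\sum_id_ih(q_i)$, whichever sampling is used. Evaluating this for a Hájek sampling by (5) gives $W\sum_ip_i\ell_i$.

For (c), take $\ell=\mathbf 1$, so that all $d_i>0$. By (a), (b) and Theorem 1, the value of (2) is $W$ and Hájek samplings attain it.

Now let $\Gamma$ be the covariance of any minimizer. The vectors $z_i$ above maximize $\sum_{ij}\Gamma_{ij}\langle z_i,z_j\rangle$ over unit vectors. The Lagrange conditions give scalars $\mu_i$ with $\sum_j\Gamma_{ij}z_j=\mu_iz_i$. The only linear relations among the $z_j$ are the multiples of $\sum_jp_jz_j=0$. Hence every row of $\Gamma-\operatorname{diag}(\mu)$ is a multiple of $p^T$, and by symmetry $\Gamma=\operatorname{diag}(\mu)-cpp^T$ for some scalar $c$. Then $\Gamma\mathbf 1=0$ gives $\mu=cp$, and $\Gamma_{ii}=h(q_i)$ gives $c=W$. ∎

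*Proof of Theorem 3.* The case $R=0$ is trivial. Suppose first that both sides have mass $m=R/2>0$.

For the lower bound, take $z_i=1$ on $A$ and $z_i=-1$ on $B$. The integer $N=|\hat S\cap A|$ has mean $m$, and $N^2\ge N$. Every sampling therefore satisfies

$$\operatorname{Var}(\hat S,z)=4\operatorname{Var}N\ge4m(1-m)=W .$$

For the upper bound, let $\bar z_A$ and $\bar z_B$ be the $r$-weighted means of the $z_i$ on the two sides, and put $\delta=\|\bar z_A-\bar z_B\|\le2$. Since $-2\langle\bar z_A,\bar z_B\rangle\le\delta^2/2$ and $m\le\frac12$, the elementary sampling has variance

$$m\,\mathbf E\|z_i-z_j\|^2-m^2\delta^2\le2m+\big(\tfrac m2-m^2\big)\delta^2\le4m(1-m).$$

Also $V=R-\sum_ir_i^2\ge R-R^2/2$, so $W-V\le R-R^2/2\le\frac12$. Finally, $W\le1\le b(n-b)/(n-1)$.

In the remaining case, $R=1$ and all the mass is on one side. The sampling is then unique, and (4) and (5) hold with $W=1$ and $p=r$. Since all $r_i\le\frac12$, there is a closed planar polygon, possibly degenerate, with side lengths $r_i$. Its unit edge directions satisfy $\sum_ir_iz_i=0$ and give variance $1$. ∎

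### A.6 Proof of Theorem 4

We work in the space of symmetric matrices, of dimension $N=n(n+1)/2$. We use the standard fact that half of an ellipsoid, cut through its centre, lies in an explicitly computable ellipsoid with at most $e^{-1/(2(N+1))}$ times the original volume (Grötschel et al., 1988).

Start from the unit Frobenius ball. At the centre $C_k$, call Algorithm 1 to obtain $S_k$, and put $G_k=\mathbf 1_{S_k}\mathbf 1_{S_k}^T-\Phi(q)$. Then $\langle C_k,G_k\rangle\le0$ and $0<\|G_k\|_F\le2n$. Keep the half-space $\langle C,G_k\rangle\ge\langle C_k,G_k\rangle$. It contains every $C$ with $\langle C,G_k\rangle\ge0$.

Suppose that after $T$ steps the convex hull of the $G_k$ is at distance more than $\epsilon$ from zero. Then some $C^*$ of unit norm has $\langle C^*,G_k\rangle>\epsilon$ for all $k$. The ball of radius $\epsilon/(4n)$ about $C^*/2$ lies in the initial ball and survives every cut. Comparing volumes gives

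$$T\le2N(N+1)\log(4n/\epsilon).$$

For any larger $T$, minimizing $\|\sum_k\beta_kG_k\|_F^2$ over probability vectors $\beta$ yields the required distribution. ∎

### A.7 Proof of Theorem 5

*The algorithm is well defined.* On $[0,\frac12]$, the right-hand side of (10) is increasing and concave in $q_i$, and it vanishes at $0$. Hence the index with the largest $q_i$ has the largest $p_i$ and the smallest ratio $p_i/q_i$. That ratio is at most $1/b$, so all $p_i\le1/(8b)$.

It follows that $p_i\le\omega_i(c)\le2p_i$, and that $\sum_{i\in S}p_i\le\frac18$ when $|S|\le b$. Thus, whenever these quantities are used,

$$\tfrac12\le\sigma_k\le\tfrac87,\qquad \tau_k\ge4,\qquad \tfrac12\le\zeta_k\le1. \tag{14}$$

By (3) and (4), $h(q_i)\le Wp_i\le q_i$. Hence $0\le\mu_i\le2q_i^2\le\frac1{32}$ and $\sum_i\mu_i\le b/4$. Every group except the last has sum above $\frac{31}{32}$, so there are at most $\lceil8b/31\rceil\le\lfloor b/2\rfloor$ groups.

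Within a group, the probabilities of the nonempty selections add up to $m-\frac12(m^2-\sum\mu_i^2)\le1$. After step 2 we therefore have $|S|\le b$, and the events $i\in S$ are pairwise independent with probabilities $\mu_i$.

In step 3, (14) gives $0<\beta_1\le6$ and $\beta_3\ge0$. If $\sigma_1\le1$, then clearly $\beta_0\ge0$. If $\sigma_1>1$, the numerator of $\beta_0$ is at least $-\frac67+\frac{13}7>0$. This step makes at most $b$ moves and ends with $c\ge b\ge2$.

In step 4, the choice of $k$ keeps $c$ nonnegative and different from $1$. Since $k\ge2\zeta_k$, we have $0<y\le k\le3<\sigma_k+\tau_k$. The three weights are therefore nonnegative. The first two sum to $1$ and the third is at most $\frac34$, so each move lowers $c$ with probability at least $\frac47$.

The expected number of moves is thus $O(b)$. Each move costs $O(n)$, as do steps 1 and 2 when implemented with partial sums.

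*A martingale.* Take $\Pi$ and $\mathcal L$ from Lemma 5, and associate with each state the vectors

$$Z=\sum_{i\in S}(1-cp_i)e_i,\qquad M=\Pi Z+bp .$$

At termination, $c=0$ and $|S|=b$, so $M=\mathbf 1_S$. After step 2, $Z$ has mean $q-Wp$ and diagonal covariance. As $\Pi p=0$, the vector $M$ at that time has mean $q$ and covariance in $\mathcal L$.

Now condition on a state. Let $p_S$ be the restriction of $p$ to $S$, and put $v=\Pi(p-p_S)=-\Pi p_S$. A move with parameter $k$ changes $M$ by up to three independent terms.

- Lowering the counter contributes $-kv$.
- Inserting $i$ contributes $(1-(c-k)p_i)\Pi e_i$. This has mean $\sigma_kv$ and second moment matrix in $\mathcal L$.
- Removing $j$ contributes $-(1-(c-k)p_j)\Pi e_j$. This has mean $\tau_kv$ and second moment matrix in $\mathcal L$.

The increment therefore has mean $m_1v$ and second moment matrix in $m_2vv^T+\mathcal L$, with the following coefficients.

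| Move | $m_1$ | $m_2$ |
|---|---|---|
| $\mathrm{idle}(k)$ | $-k$ | $k^2$ |
| $\mathrm{add}(k)$ | $\sigma_k-k$ | $k^2-2k\sigma_k$ |
| $\mathrm{swap}(k)$ | $\sigma_k+\tau_k-k$ | $k^2-2k(\sigma_k+\tau_k)+2\sigma_k\tau_k$ |

In step 3, the weighted sum of the $m_1$ vanishes by the definition of $\beta_0$. The weighted sum of the $m_2$ is $\beta_1(1-2\sigma_1)+\beta_3(9-6\sigma_3)=0$.

In step 4, we use $\sigma_k\tau_k=\zeta_k(\sigma_k+\tau_k)$. The two weighted sums are

$$(y-k)+(k-y)=0,\qquad k^2+2k\zeta_0-2y(k+\zeta_0-\zeta_k)=0 .$$

Thus $M$ is a bounded martingale whose increments have conditional covariance in the linear space $\mathcal L$. By orthogonality of the increments and bounded convergence, its final value $\mathbf 1_S$ has mean $q$ and covariance in $\mathcal L$. The diagonal entries of that covariance are $h(q_i)$. By (8), $\Sigma(q)$ also lies in $\mathcal L$ and has this diagonal. Lemma 5(b) shows that the two matrices are equal. ∎

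### A.8 Proof of Theorem 6

The first part is the usual dual free argument. Put $\delta=w-w^*$ and $u=\alpha-\kappa$, and let

$$\chi=\big((\alpha-\alpha^*)/\sqrt n,\ \sqrt\gamma\,\delta\big),$$

so that $D=\|\chi\|^2$. Strong convexity gives $\langle\delta,\nabla P(w)\rangle\ge\lambda\|\delta\|^2$. We also have

$$\tfrac1n\|u-\alpha^*\|^2\le\tfrac\gamma\lambda\langle\delta,\nabla P(w)\rangle .$$

For convex losses, this follows by averaging $(\phi_i'(s)-\phi_i'(t))^2\le\tilde L(\phi_i'(s)-\phi_i'(t))(s-t)$ at $s=x_i^Tw$ and $t=x_i^Tw^*$. In the other case, the left-hand side is at most $\tilde L^2\|X\delta\|^2/n\le\gamma\|\delta\|^2$.

Since $\nabla P(w)=\frac1nX^T\kappa$, these two inequalities give

$$\begin{aligned}2\Big\langle\chi,\sum_ig_i\Big\rangle&=\tfrac1n\big(\|\alpha-\alpha^*\|^2+\|\kappa\|^2-\|u-\alpha^*\|^2\big)+\tfrac{2\gamma}\lambda\langle\delta,\nabla P(w)\rangle\\&\ge D+\tfrac1n\|\kappa\|^2 .\end{aligned}$$

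Update (1) replaces $\chi$ by $\chi-\theta\sum_{i\in\hat S}g_i/q_i$. The random sum has mean $\sum_ig_i$. Only indices with $0<q_i<1$ contribute to its variance, and for these $\|g_i/q_i\|=\rho$. Theorems 2 and 3 bound the variance by $\rho^2W(q)$. With the step (7), the next potential $D^+$ therefore satisfies

$$\mathbf ED^+\le(1-\theta)D-\tfrac\theta n\|\kappa\|^2+\theta^2\Big(\Big\|\sum_ig_i\Big\|^2+\rho^2W(q)\Big)=(1-\theta)D .$$

It remains to bound $\theta$ from below. The definition of $q$ gives $b\rho\le\sum_i\|g_i\|$. By Cauchy–Schwarz and the definition of $\|X\|$,

$$b^2\rho^2\le\frac{\|\kappa\|^2}n\Big(n+\frac{\gamma Q}{\lambda^2}\Big),\qquad \Big\|\sum_ig_i\Big\|^2\le\frac{\|\kappa\|^2}n\Big(1+\frac{\gamma\|X\|^2}{\lambda^2n}\Big).$$

Together with $W(q)\le b(n-b)/(n-1)$, these give $\theta\ge\theta^*$. Finally, $P$ is $(\lambda+\tilde L\|X\|^2/n)$-smooth, so

$$\mathbf E[P(w^{(T)})-P(w^*)]\le\frac{\lambda+\tilde L\|X\|^2/n}{2\gamma}\,e^{-\theta^*T}D^{(0)},$$

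which is at most $\epsilon$ for the stated $T$. ∎
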